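# Honest Experiments and the Selection of False Narratives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent has a correctly specified analytic model with finitely many outcomes and a smooth positive prior. A designer announces how each outcome will be garbled and reports the result honestly. The agent updates on the reports but infers nothing from the choice of garbling. Jin (2026) shows that her posterior favors the best-fitting parameters with the smallest local learning coefficient. We determine how far a designer can exploit this. Suppose her distributions form an $r$-dimensional family whose affine hull has dimension $N$. A fixed experiment can convince her of almost any target, at almost any truth, if and only if $N\ge r+2$. Adaptive experiments can convince her of a distribution arbitrarily close to any target, at every truth, if and only if $N\ge2$. Under every design, her belief near the truth after $t$ periods is at least $t^{-\lambda_*+o(1)}$, where $\lambda_*$ is the learning coefficient of the ungarbled model. Adaptive experiments attain this bound whenever the model is not a cone with vertex at the truth. Fixed experiments never do.

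## 1 Introduction

### 1.1 Motivation and Overview

We consider a Bayesian agent whose model contains the truth, and a designer who controls what she observes. The designer announces each experiment before the outcome is drawn, and never alters or withholds a result. Examples include a certifier who publishes a grading rule and a sponsor who registers the statistic that a trial will report. The agent understands each experiment, but treats its choice as exogenous.

If her prior has an atom at the truth, her belief in the truth stays bounded away from zero. With a continuum of parameters, this protection disappears. Jin (2026) shows that the posterior selects among best-fitting parameters by their *local learning coefficient*, and gives an example in which the selected narrative is false. He notes that this happens only at a null set of truths, and suggests that a designer could influence which narrative is selected. We ask how much a designer can achieve, in which models, and how fast.

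The answer depends on two integers. The *rank* $r$ is the dimension of the agent's family of distributions, and the *span* $N$ is the dimension of its affine hull. The table records whether the designer can convince her of a false target.

| | Fixed experiment (almost every truth and target) | Adaptive experiments (every truth, any neighborhood of a target) |
|---|---|---|
| $N=1$ | no | no |
| $2\le N\le r+1$ | no | yes |
| $N\ge r+2$ | yes | yes |

Our first main result, Theorem 1, gives the first column. The designer makes the target fit the reports exactly as well as the truth, with a smaller learning coefficient than any rival. The model need not be overparametrized: a batch of three coin tosses is enough. When $N\ge r+2$ and payoffs are unobserved, it follows that at almost every truth, any action that is strictly optimal at some parameter can be made the unique singular equilibrium.

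Our second main result, Theorem 2, gives the second column. The designer asks yes-or-no questions whose answers the target hypothesis forecasts correctly. He need not know her prior, and if he sees past outcomes he need not know the truth in advance. The construction also shows that Jin's selection theorem does not extend from fixed experiments to convergent ones.

Our third main result, Theorem 3, is a lower bound. No design drives her belief near the truth below $t^{-\lambda_*+o(1)}$. The adaptive design attains this rate whenever the model is not a cone with vertex at the truth. In those models, the learning coefficient is exactly the fastest rate at which honest evidence can remove belief from the truth.

### 1.2 Related Literature

**Singular learning.** Berk (1966) shows that beliefs concentrate on the best-fitting parameters, and Watanabe (2009) develops the asymptotics of singular models. Our paper is closest to Jin (2026), from whom we take the framework, the selection principle, and the suggestion to study design. He holds the environment fixed, whereas we choose it by garbling.

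**Persuasion.** In Kamenica and Gentzkow (2011), posteriors average to the prior. For the same reason, a countably additive Bayesian cannot expect to reach a foregone conclusion (Kadane, Schervish, and Seidenfeld, 1996). These statements average over the truth, and ours hold at a given truth. Levy, Moreno de Barreda, and Razin (2022) obtain full manipulation of a receiver who neglects correlation. Our agent uses the correct likelihood of every report.

**Adaptive sampling.** The closest antecedent of Theorem 2 is an example of Lai and Robbins (1981), also treated by Lai and Wei (1982). There, regressors that depend on past errors make a least-squares slope converge to a wrong value, with information growing like $\log t$. Nassiri-Toussi and Ren (1994) study the exceptional parameters at which least squares fails. Theorem 2 produces this phenomenon in every model of our class with $N\ge2$ and aims it at a chosen target. Theorem 3 adds a matching bound over all designs. In Easley and Kiefer (1988) and Kaji, Kandori, and Yamamoto (2026), an agent's own actions can leave her permanently uncertain. Our agent becomes certain of something false.

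**Techniques.** The proof of Theorem 1 adapts classical general-position arguments from projective geometry, such as the fact that a general tangent line is not bitangent. The proof of Theorem 2 uses mixtures of supermartingales, as in Robbins and Siegmund (1970) and Abbasi-Yadkori, Pál, and Szepesvári (2011).

## 2 Model

### 2.1 Designs

Outcomes $y_1,y_2,\dots$ are drawn independently from $P_*$ on a finite set $Y$ with $n$ elements. We maintain the following correctly specified version of Jin's exogenous framework.

**Assumption 1.**

1. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. It is defined by finitely many analytic inequalities on a connected open set $O$.
2. The map $\theta\mapsto Q_\theta\in\mathbb R^Y$ is real analytic and nonconstant on $O$. For $\theta\in\Theta$, $Q_\theta$ is a distribution with full support.
3. The prior $\mu_0$ has a smooth, strictly positive density on $\Theta$.
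4. $P_*=Q_{\theta_*}$ for some $\theta_*\in\Theta$.

An **experiment** $G$ sends outcome $y$ to a message $m$ in a finite set with probability $G(m\mid y)$. Write $Gp(m)=\sum_yG(m\mid y)p(y)$ for $p\in\mathbb R^Y$. A **design** chooses $G_t$ before $y_t$ is drawn, as a function of past outcomes and messages. It may depend on $P_*$. It is **fixed** if $G_t=G$ for all $t$.

The agent sees $G_t$ and $m_t\sim G_t(\cdot\mid y_t)$, and her posterior is
$$\mu_t(d\theta)\propto\prod_{s\le t}G_sQ_\theta(m_s)\,\mu_0(d\theta).$$
Let $z_\theta=Q_\theta-P_*$ and $U_\epsilon(P)=\{\theta\in\Theta:|Q_\theta-P|<\epsilon\}$, where $|\cdot|$ is the Euclidean norm. The agent **becomes convinced of** $P$ if $\mu_t(U_\epsilon(P))\to1$ for every $\epsilon>0$.

**Remark 1.** The agent ignores what the design reveals about $P_*$. Alternatively, replace $P_*$ in the designs of Theorems 1 and 2 by a constant chosen in advance. Her updating is then fully rational, and the theorems describe the prior-null event on which the truth equals that constant.

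### 2.2 Rank, Span, and the Learning Coefficient

**Definition 1.** Let $V$ be the linear span of $\{z_\theta:\theta\in\Theta\}$, and let $T_\theta\subseteq V$ be the image of the derivative $DQ_\theta$. The **span** of the model is $N=\dim V$, and its **rank** is $r=\max_\theta\dim T_\theta$.

Under a fixed design, the Kullback-Leibler divergence of messages is of order $|Gz_\theta|^2$. The **local learning coefficient** at one of its zeros is the exponent $\lambda$ for which the nearby parameters with $|Gz_\theta|^2\le\delta$ have volume $\delta^{\lambda+o(1)}$ as $\delta\downarrow0$. The **concentration set** consists of the zeros with the smallest coefficient. Whenever the divergence is not identically zero, the exponent exists and is positive, and the posterior almost surely concentrates on this set (Jin, 2026, Proposition S.1 and Theorem 1).

Let $\lambda_*$ be the smallest local learning coefficient under full disclosure. By compactness,
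$$\mu_0\{\theta:|z_\theta|^2\le\delta\}=\delta^{\lambda_*+o(1)}.\tag{2.1}$$

**Example 1 (Certification).** A drug cures each patient with probability $\theta\in[0.1,0.9]$, and the truth is $\theta_*=1/3$. An outcome is the number of cures among three patients, so $r=1$ and $N=3$. A certifier announces that a batch with $0,1,2,3$ cures passes with probability $0,1,\frac18,\frac34$, respectively. The probability of passing is
$$\tfrac12+\tfrac18(3\theta-1)(3\theta-2)^2 .$$
Both $1/3$ and $2/3$ fit the reports perfectly. The divergence is quadratic at $1/3$ and quartic at $2/3$, so their coefficients are $1/2$ and $1/4$. Whatever her smooth positive prior, the agent almost surely concludes that the cure rate is $2/3$.

## 3 Fixed Designs and Singular Equilibrium

### 3.1 A Sharp Threshold

Our first main result identifies the models in which Example 1 is typical. "Almost every" refers to Lebesgue measure.

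**Theorem 1 (Fixed designs).**

1. *Suppose $N\ge r+2$. For almost every $(\theta_*,\tau)\in\Theta^2$, there is a fixed design, independent of the prior, under which every parameter in the concentration set induces $Q_\tau$. Almost surely, $\mu_t(U_\epsilon(Q_\tau))\ge1-t^{-1/4+o(1)}$ for every $\epsilon>0$.*
2. *Suppose $N\le r+1$. For almost every $(\theta_*,\tau)\in\Theta^2$, there are $\epsilon,\eta>0$ such that, under every fixed design, $\limsup_t\mu_t(U_\epsilon(Q_\tau))\le1-\eta$ almost surely.*

*Proof.* See Appendix A.2. ∎

**Intuition 1.** An experiment can hide any subspace of $V$. The designer hides the chord from the truth to the target, so that both fit perfectly. He also hides one tangent direction at the target, so that the fit worsens slowly in that direction. In Jin's terms, the target becomes more robust.

If $N\ge r+2$, there is room to do this without making any rival more robust. If $N\le r+1$, hiding the chord leaves at most $r$ dimensions, and the model fills them near both the truth and the target. Any further garbling then affects the two in the same way.

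### 3.2 Singular Equilibrium

Suppose the agent also chooses from finitely many actions, with expected payoffs $\sum_yu(a,y)Q_\theta(y)$. Her actions do not affect the messages, and she does not observe her payoffs. Following Jin, an action is a *singular equilibrium* if it is a best reply to some belief on the concentration set.

**Corollary 1.** *Suppose $N\ge r+2$, and let $a$ be the unique best reply at some parameter. For almost every truth, there is a fixed design under which $a$ is the only singular equilibrium and is almost surely played from some date on.*

*Proof.* The parameters at which $a$ is the unique best reply have positive measure. For almost every truth, one of them is a target to which Theorem 1(1) applies. ∎

The truly optimal action remains a self-confirming equilibrium under every garbling. Thus the designer can make the refinement eliminate it in favor of the action he prefers.

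## 4 Adaptive Designs and the Speed of Persuasion

### 4.1 Adaptive Designs

Fix a closed ball $B\subseteq\Theta$ of targets. Let $\nu$ be uniform on $B$, and let $H_B$ be the convex hull of $\{Q_\theta:\theta\in B\}$. The designer tracks the posterior $\nu_t$ of a fictitious agent with prior $\nu$, and her forecast $b_t=\int Q_\theta\,d\nu_t$.

Let $v_1,v_2,\dots$ cycle through the standard basis $\{\mathbf 1_y\}$ of $\mathbb R^Y$. Given a reference distribution $p_t$, let $\Pi_t$ be the orthogonal projection onto $(b_{t-1}-p_t)^\perp$. The designer uses the experiment
$$G_t(m\mid y)=\tfrac12\bigl(1+m\langle\phi_t,\mathbf 1_y-p_t\rangle\bigr),\qquad\phi_t=\tfrac14\Pi_tv_t,\qquad m\in\{-1,1\}.\tag{4.1}$$
The **tracking design** for $B$ is (4.1) with $p_t=P_*$. It does not depend on $\mu_0$.

**Theorem 2 (Adaptive designs).**

1. *Suppose $N\ge2$ and $P_*\notin H_B$. Under the tracking design, the messages are independent fair coin tosses, and the agent almost surely becomes convinced of a random distribution $Q_\infty$. Its law is that of $Q_\theta$ for $\theta$ uniform on $B$.*
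2. *Suppose $N=1$. Under every design, almost surely $\inf_t\mu_t(U_\epsilon(P_*))>0$ for every $\epsilon>0$.*

*Proof.* See Appendix A.3. ∎

**Intuition 2.** The hypothesis $\theta\sim\nu$ forecasts every answer correctly, so it pays no penalty for having free parameters. A neighborhood of the truth does pay one.

The difficulty is that the questions become blind to a line through $P_*$ and $Q_\infty$, and this line may meet the model at many other points. We show that the remaining variation in the questions supplies at least order $\log t$ information along the line. This information singles out $Q_\infty$.

The designer can also learn the truth as he goes.

**Corollary 2 (Uninformed designer).** *Suppose $N\ge2$, and fix $\tau\in\Theta$ and $\rho>0$. There is a single design, depending on neither the truth nor the prior, such that for every $\theta_*\in\Theta$ the agent almost surely becomes convinced of a distribution within $\rho$ of $Q_\tau$.*

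*Proof.* See Appendix A.4. ∎

The next example shows that Jin's selection theorem fails for experiments that merely converge.

**Example 2 (Reversal).** Let $Q_\theta$ be binomial with two trials and success probability $\frac12+\theta^3/4$, on $\Theta=[-1,1]$. Take $\theta_*=0$ and $B=[\frac12,1]$. The model is an arc of a parabola, so $N=2$ and $P_*\notin H_B$. Under the tracking design, the posterior converges to some $\theta_\infty\in B$.

Treat each cycle of $n$ questions as one experiment. By Appendix A.3, these experiments converge to one whose divergence is of the order of the squared distance from $Q_\theta$ to the line through $P_*$ and $Q_{\theta_\infty}$. The line crosses the parabola transversally at exactly these two points. The limiting coefficients are therefore $1/6$ at the truth and $1/2$ at $\theta_\infty$. The limiting experiment selects the truth, and yet the agent almost surely discards it.

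### 4.2 A Lower Bound

We say that the model is a **cone at** $P_*$ if $z_\theta\in T_\theta$ for almost every $\theta$. When $N\ge r+1$, this holds only for a null set of truths, since it places $P_*$ in every affine tangent space of dimension $r$.

**Theorem 3 (Speed limit).**

1. *Under every design, almost surely $\mu_t(U_\epsilon(P_*))\ge t^{-\lambda_*+o(1)}$ for every $\epsilon>0$.*
2. *Suppose the model is not a cone at $P_*$. For almost every $\tau$ and every sufficiently small ball $B$ centered at $\tau$, the tracking design almost surely gives $\mu_t(U_\epsilon(P_*))=t^{-\lambda_*+o(1)}$ for all small $\epsilon>0$.*
3. *There is $\gamma<\lambda_*$ such that, under every fixed design, almost surely $\mu_t(U_\epsilon(P_*))\ge t^{-\gamma+o(1)}$ for every $\epsilon>0$.*

*Proof.* See Appendix A.5. ∎

**Intuition 3.** Relative to the true likelihood, a neighborhood of the truth retains evidence of at least about $t^{-\lambda_*}$, and total evidence is bounded. The tracking design can reach both bounds at once. Under an informative fixed design, every hypothesis pays a polynomial penalty, including the target.

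With one parameter, we can compute the shortfall of fixed designs exactly.

**Proposition 1.** *Suppose $d=1$, $N\ge3$, and $Q$ is injective on $\Theta$. Let*
$$\gamma_N=\frac12-\frac1{2(N-1)}.$$
*For almost every $(\theta_*,\tau)$, every fixed design that almost surely convinces the agent of $Q_\tau$ satisfies $\mu_t(U_\epsilon(P_*))\ge t^{-\gamma_N+o(1)}$ almost surely, for every $\epsilon>0$. Some such design gives equality for all small $\epsilon$.*

*Proof.* See Appendix A.6. ∎

## 5 Applications

### 5.1 Batch Size

Suppose each report in Example 1 concerns $k$ patients, so $r=1$, $N=k$, and $\lambda_*=1/2$. For almost every truth and target, there are three cases.

- If $k=1$, no design makes her discard the truth.
- If $k=2$, no fixed grading rule convinces her of the target. An adaptive rule brings her arbitrarily close to it, and her belief near the truth decays at the optimal rate $t^{-1/2+o(1)}$.
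- If $k\ge3$, a fixed rule suffices, and the best fixed rule has exponent $(k-2)/(2k-2)$.

### 5.2 Correct Restrictions

Suppose an outcome records two attributes, with $k\ge2$ and $l\ge2$ values. An agent who leaves their joint distribution unrestricted has $N=r=kl-1$, so Theorem 1(2) protects her against fixed designs.

An agent who correctly believes that the attributes are independent has $r=k+l-2$ and the same span. Hence $N-r=(k-1)(l-1)$. Unless both attributes are binary, a fixed design can convince her of almost any independent distribution, at almost any truth. Imposing a true restriction can thus expose an agent to manipulation.

## 6 Concluding Remarks

Selection by the learning coefficient excludes the truth only exceptionally in a given environment. When $N\ge r+2$, however, a designer can place almost any truth among the exceptions and choose what replaces it. If he can adapt his questions, only models contained in a line are safe.

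Our results assume finitely many outcomes and an agent who treats the design as exogenous. Two rates remain undetermined: the best exponent of fixed designs beyond Proposition 1, and the best exponent of adaptive designs when the model is a cone at the truth.

## Appendix A: Proofs

Positive constants $c,C$ may change between lines. In almost sure statements they may depend on the sample path, and bounds hold for all large $t$.

A nonzero analytic function on a connected open set vanishes only on a null set. Hence $\dim T_\theta=r$ almost everywhere, and the preimage under $Q$ of a proper affine subspace of $P_*+V$ is null.

We use two standard facts about a martingale $\sum x_s$ with bounded increments (Hall and Heyde, 1980). It is almost surely $O(\sqrt{t\log\log t})$. It almost surely converges on $\{\sum x_s^2<\infty\}$ and is $o(\sum_{s\le t}x_s^2)$ on the complement.

### A.1 Preliminaries

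Let
$$R_t(\theta)=\prod_{s\le t}\frac{G_sQ_\theta(m_s)}{G_sP_*(m_s)},\qquad Z_t(S)=\int_SR_t\,d\mu_0,$$
so that $\mu_t(S)=Z_t(S)/Z_t(\Theta)$.

**Lemma A.1.** *The following hold almost surely.*

*(a) Under every design, $\sup_tZ_t(\Theta)<\infty$ and $Z_t(U_\epsilon(P_*))\ge t^{-\lambda_*+o(1)}$.*

*(b) Fix $G$. If $\{\theta\in S:|Gz_\theta|^2\le\delta\}$ has volume at most (at least) $\delta^{\lambda+o(1)}$, then $Z_t(S)$ is at most (at least) $t^{-\lambda+o(1)}$. If $\inf_S|Gz_\theta|>0$, then $\mu_t(S)\to0$.*

*Proof.* Define $X_s\in\mathbb R^Y$ by $X_s(y)=G_s(m_s\mid y)/G_sP_*(m_s)-1$. These are bounded martingale differences. The $s$th factor of $R_t(\theta)$ is $1+\langle X_s,z_\theta\rangle$, and by full support it is bounded above and away from zero. Hence
$$-C\sum_{s\le t}\langle X_s,z_\theta\rangle^2\ \le\ \log R_t(\theta)-\sum_{s\le t}\langle X_s,z_\theta\rangle\ \le\ -c\sum_{s\le t}\langle X_s,z_\theta\rangle^2.\tag{A.1}$$

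For (a), $Z_t(\Theta)$ is a nonnegative martingale. When $|z_\theta|^2\le1/t$, (A.1) gives $\log R_t\ge-C\log\log t$. Now apply (2.1).

For (b), discard messages of probability zero. Then $\langle X_s,z_\theta\rangle=Gz_\theta(m_s)/GP_*(m_s)$. By the law of the iterated logarithm for message frequencies, the linear sum in (A.1) is $O(|Gz_\theta|\sqrt{t\log\log t})$. The quadratic sum is of order $t|Gz_\theta|^2$. Thus, uniformly in $\theta$,
$$-Ct|Gz_\theta|^2-C\log\log t\le\log R_t(\theta)\le-ct|Gz_\theta|^2+C\log\log t.$$
For the lower bound, integrate over $|Gz_\theta|^2\le1/t$. For the upper bound, split the integral at $|Gz_\theta|^2=(\log t)^2/t$. If $\inf_S|Gz_\theta|>0$, then $Z_t(S)$ is exponentially small, and (a) gives the last claim. ∎

**Lemma A.2.** *There are $\alpha,C>0$ such that $\{\theta\in\Theta:|\langle\psi,z_\theta\rangle|\le\delta\}$ has volume at most $C\delta^\alpha$, for every unit vector $\psi\in V$ and every $\delta\in(0,1)$.*

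*Proof.* Each function $\theta\mapsto\langle\psi,z_\theta\rangle$ is analytic and nonconstant. So each pair $(\psi,\theta)$ has a neighborhood on which some directional derivative, of some order $k\ge1$, is bounded away from zero. If $|f^{(k)}|\ge c$ on an interval, then $\{|f|\le\delta\}$ has length at most $C_k(\delta/c)^{1/k}$ (Carbery, Christ, and Wright, 1999). Apply this along lines, use Fubini's theorem, and take a finite subcover of the compact set of pairs. ∎

**Lemma A.3.**

*(a) Let $f$ be a smooth map from an open subset of $\mathbb R^d$ to a manifold, with rank at least $k\ge1$ almost everywhere. The preimage of a set of zero $k$-dimensional Hausdorff measure is null. For almost every $x$, $f$ has rank at least $k$ at every point of $f^{-1}(f(x))$.*

*(b) If an analytic subset of an open set in $\mathbb R^a\times\mathbb R^b$ projects onto a set of positive measure in $\mathbb R^a$, it contains the graph of a smooth map on a nonempty open subset of $\mathbb R^a$.*

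*Proof.* (a) Near a point of rank at least $k$, some $k$ coordinates of $f$ form a submersion, and submersions pull null sets back to null sets. The image of $\{\operatorname{rank}Df<k\}$ has zero $k$-dimensional Hausdorff measure (Federer, 1969, Theorem 3.4.3), which gives the second claim.

(b) An analytic set is a countable union of submanifolds. By Sard's theorem, the projection is a submersion at some point of one of them, so it has a local section. ∎

Finally, every subspace $L\subseteq V$ can be hidden. Let $\Pi$ be the orthogonal projection onto the vectors orthogonal to $L$ and to the constants. Define an experiment with message set $Y$ by
$$G_L(m\mid y)=\frac1n+\frac{\Pi_{my}}{2n}.$$
Its entries are positive, its columns sum to one, and $|G_Lz|=\operatorname{dist}(z,L)/2n$ for $z\in V$.

### A.2 Proof of Theorem 1

**Part (1).** For $v\in\mathbb R^d$, put
$$w=DQ_\tau v,\qquad L=\operatorname{span}(w,\,Q_\tau-P_*).$$
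We show that $G_L$ works for almost every $(\theta_*,\tau,v)$. The exceptional sets below are projections of $\sigma$-compact sets, so they are measurable and Fubini's theorem applies.

*Step 1. For almost every $(\theta_*,\tau,v)$, $\dim(T_{\theta_*}+L)=r+2$.*

This is the nonvanishing of an analytic function, so one triple suffices. Fix $\theta_*$ with $\dim T_{\theta_*}=r$, and let $h(\tau)$ be the image of $z_\tau$ in $V/T_{\theta_*}$. If $h(\tau)$ and $Dh(\tau)v$ were always dependent, the direction of $h$ would be constant on some open set. But the values of $h$ on any open set span the quotient, whose dimension is $N-r\ge2$.

*Step 2. For almost every $(\tau,v)$, if $Q_\sigma=Q_\tau+sw$ with $s\ne0$, then $\dim(T_\sigma+\mathbb Rw)=r+1$.*

Suppose not. By Lemma A.3(b), there are smooth functions $\sigma(\tau,v)$ and $s(\tau,v)\ne0$ on an open set such that
$$Q_\sigma=Q_\tau+s\,DQ_\tau v,\qquad\dim(T_\sigma+\mathbb Rw)\le r.$$
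Shrink the set so that $\dim T_\tau=r$. Differentiating in $v$ gives $T_\tau\subseteq T_\sigma+\mathbb Rw$, so these spaces are equal. Differentiating in $\tau$, in a direction $v'$, then gives $s\,D^2Q_\tau(v,v')\in T_\tau$.

This holds for an open set of $v$, and hence for all $v,v'$. All derivatives of the vector fields that span $T_\tau$ therefore lie in $T_\tau$, so $T_\tau$ is locally constant. Then $V=T_\tau$, which contradicts $N>r$.

*Step 3. For almost every triple, $\dim(T_\sigma+L)=r+2$ whenever $z_\sigma\in L$ and $Q_\sigma\ne Q_\tau$.*

Fix $(\tau,v)$ for which Step 2 holds and Step 1 holds for almost every $\theta_*$. Let $\bar Q(\theta)$ be the image of $Q_\theta-Q_\tau$ in $V/\mathbb Rw$. Then $z_\sigma\in L$ means $\bar Q(\sigma)\in\mathbb R\bar Q(\theta_*)$.

First suppose $\bar Q(\sigma)\ne0$. Then $\sigma$ and $\theta_*$ lie in the same fiber of the map $[\bar Q]$ into projective space. The rank of this map at any point $\sigma$ of that fiber is $\dim(T_\sigma+L)-2$. By Step 1, its rank is $r$ almost everywhere. Lemma A.3(a) gives the claim for almost every $\theta_*$.

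Next suppose $\bar Q(\sigma)=0$. By Step 2, $D\bar Q(\sigma)$ has the maximal possible rank $r$. By the constant rank theorem, $D\bar Q$ has the same image at all nearby zeros of $\bar Q$. Only countably many images therefore arise from such $\sigma$, and each has dimension $r<N-1$. For almost every $\theta_*$, $\bar Q(\theta_*)$ lies in none of them, which gives the claim.

*Step 4. Volumes.*

Let $F(\theta)=G_Lz_\theta$. At each zero $\sigma$ of $F$ with $Q_\sigma\ne Q_\tau$, Step 3 shows that $DF(\sigma)$ has rank $r$. So $\{|F|^2\le\delta\}$ has volume $O(\delta^{r/2})$ near $\sigma$. By compactness and Lemma A.1(b),
$$Z_t(\Theta\setminus U_\epsilon(Q_\tau))\le t^{-r/2+o(1)}.$$

We may assume that $\tau$ is interior and $\dim T_\tau=r$. Choose coordinates $x$ centered at $\tau$ in which $Q$ depends only on $x_1,\dots,x_r$ and $\partial Q/\partial x_1=w$ at the origin. Then
$$|F|\le C(x_1^2+|x_2|+\dots+|x_r|).$$
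So $\{|F|^2\le\delta\}$ has volume at least $c\delta^{r/2-1/4}$ near $\tau$. Thus $\tau$ has a smaller coefficient than every zero with $Q_\sigma\ne Q_\tau$, and $Z_t(\Theta)\ge t^{-r/2+1/4+o(1)}$. This proves part (1).

**Part (2).** If $N=1$, then $G$ is either zero or injective on $V$. The posterior either never moves or concentrates on $P_*$, and the claim follows. Assume $N\ge2$, and put $u_0=Q_\tau-P_*$.

Since $N\le r+1$, almost every pair satisfies
$$u_0\ne0,\qquad T_{\theta_*}+\mathbb Ru_0=T_\tau+\mathbb Ru_0=V.$$
Apply Lemma A.3(a) to $\sigma\mapsto[z_\sigma]$ with $k=N-1$. For almost every pair, we obtain $T_\sigma+\mathbb Ru_0=V$ for every $\sigma$ with $Q_\sigma=Q_\tau$. Fix such a pair with $\theta_*$ interior.

Let $V_0=V\cap u_0^\perp$. For $u\in V$ near $u_0$, let $F_u(\theta)$ be the projection of $z_\theta$ onto $V_0$ along $u$. The map $F_{u_0}$ is a submersion at $\theta_*$ and on the compact set $\{\sigma\in\Theta:Q_\sigma=Q_\tau\}$. Near each of these points, $F_u$ extends to a coordinate system with Jacobian bounded above and away from zero, uniformly for $u$ near $u_0$.

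Hence there are a ball $B_*$ around $\theta_*$, a ball $D$ around $0$ in $V_0$, and constants $c,C$ such that, for all small $\epsilon$ and all $|u-u_0|\le\epsilon$:

- $B_*$ is disjoint from $U_\epsilon(Q_\tau)$;
- the image of $\mu_0|_{B_*}$ under $F_u$ has density at least $c$ on $D$;
- the image of $\mu_0|_{U_\epsilon(Q_\tau)}$ under $F_u$ has density at most $C$ and is supported in $D$.

The support claim holds because $|z_\theta-u|\le2\epsilon$ on $U_\epsilon(Q_\tau)$. Fix such an $\epsilon$ and any experiment $G$.

If $Gu\ne0$ for all $u\in V$ with $|u-u_0|\le\epsilon$, then $\mu_t(U_\epsilon(Q_\tau))\to0$ by Lemma A.1(b). Otherwise $Gu=0$ for some such $u$, and the likelihood is a function of $F_u(\theta)$. The density bounds then give $\mu_t(U_\epsilon(Q_\tau))\le(C/c)\mu_t(B_*)$ at every history. Take $\eta=c/(c+C)$. ∎

### A.3 Proof of Theorem 2

**Part (1).** For use in Corollary 2, we prove convergence for any deterministic reference distributions with $\sum_t|p_t-P_*|^2<\infty$.

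*Step 1. Reduction to fair coins.*

The experiments (4.1) depend only on past messages. Let $\mathbb P_\theta$ be the law of the messages when outcomes are drawn from $Q_\theta$ and the same rule is used. Let $\mathbb F$ be the law of independent fair signs. Up to date $t$, the density of $\mathbb P_\theta$ with respect to $\mathbb F$ is
$$L_t(\theta)=\prod_{s\le t}\bigl(1+m_s\langle\phi_s,Q_\theta-p_s\rangle\bigr).$$
Since $\phi_s\perp b_{s-1}-p_s$, induction gives $\int L_t\,d\nu=1$. Thus $\mathbb F=\int\mathbb P_\theta\,d\nu$.

Put $\zeta_s=\langle\phi_s,P_*-p_s\rangle$. The true density $\prod_s(1+m_s\zeta_s)$ has second moment at most $\prod_s(1+|P_*-p_s|^2)<\infty$. The true law is therefore absolutely continuous with respect to $\mathbb F$, and equals it when $p_t=P_*$. We work under $\mathbb F$ from now on.

Since $\nu\le C\mu_0$, we have
$$\int L_t\,d\mu_0\ge c,\qquad\mathbb F\le C\int\mathbb P_\theta\,d\mu_0.\tag{A.2}$$
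Under the last mixture, $\mu_t$ converges weakly to a random $\mu_\infty$ whose mean is $\mu_0$. In particular, $\mu_\infty\{z_\theta=0\}=0$ almost surely. By (A.2), both statements also hold $\mathbb F$-almost surely.

The martingale $b_t$ converges to some $b_\infty\in H_B$, and $b_\infty\ne P_*$. Let $e$ be the unit vector along $b_\infty-P_*$, and let $\Pi_\infty$ project onto $e^\perp$. Then $\Pi_t\to\Pi_\infty$ and $\langle\phi_t,e\rangle\to0$.

*Step 2. Quadratic approximation.*

Define
$$S_t=\sum_{s\le t}m_s\phi_s,\qquad A_t=I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad\|z\|_t^2=z^\top A_tz,$$
$$g_t(z)=\langle S_t,z\rangle-\tfrac12\|z\|_t^2,\qquad\hat z_t=A_t^{-1}S_t.$$
Since $\cosh x\le\exp(x^2/2)$, the process $\exp g_t(z)$ is a supermartingale for each $z\in\mathbb R^Y$. Integrating over $z$ shows that $(\det A_t)^{-1/2}\exp(\|\hat z_t\|_t^2/2)$ is a nonnegative supermartingale. Hence
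$$\|\hat z_t\|_t^2\le C\log t.\tag{A.3}$$

Write $x_s=\langle\phi_s,z_\theta\rangle$. The $s$th factor of $L_t(\theta)$ is $1+m_s(x_s+\zeta_s)$, with $|x_s+\zeta_s|<1/2$. Both $\sum m_s\zeta_s$ and $\sum\zeta_s^2$ converge. Using $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, we get
$$\log L_t(\theta)\le\langle S_t,z_\theta\rangle-\tfrac18\|z_\theta\|_t^2+C.\tag{A.4}$$
Also $\langle S_t,z\rangle\le\|\hat z_t\|_t\|z\|_t$. By (A.3) and (A.4), for a sufficiently large constant $D$, the ellipsoid
$$E_t=\{z:\|z\|_t^2\le D\log t\}$$
contains $\hat z_t$, and $L_t(\theta)\le1/t$ whenever $z_\theta\notin E_t$.

Because $v_s$ cycles through a basis, $A_t/t\to\Pi_\infty/16n$. Let $\kappa_t$ be the smallest eigenvalue of $A_t$, with unit eigenvector $e_t\to e$. The other eigenvalues are at least $ct$. So every point of $E_t$ lies within $C\delta_t$ of the line $\mathbb Re_t$, where $\delta_t=\sqrt{\log t/t}$.

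For $z_\theta\in E_t$, it follows that $|x_s|\le\sqrt2\,|\langle\phi_s,e\rangle|+o(1)$ as $t\to\infty$, uniformly in $s$ and $\theta$. Moreover, $\langle\phi_s,e\rangle\to0$, $\zeta_s\to0$, and $\sum_{s\le t}x_s^2\le D\log t$. Therefore
$$\sum_{s\le t}|x_s+\zeta_s|^3=o(\log t),\qquad\sum_{s\le t}|x_s\zeta_s|=O(\sqrt{\log t}).$$
Expanding the logarithm gives
$$\log L_t(\theta)=g_t(z_\theta)+o(\log t)\quad\text{uniformly on }\{z_\theta\in E_t\}.\tag{A.5}$$

*Step 3. We have $\kappa_t\ge c\log t$.*

Since $N\ge2$, some unit vector $\psi\in V$ is orthogonal to $e_t$. Lemma A.2 gives $\nu\{z_\theta\in E_t\}\le C\delta_t^\alpha$. The integral of $L_t$ against $\nu$ over this set is at least $1-1/t$. By (A.5), some $z_\theta\in E_t$ therefore has $g_t(z_\theta)\ge c\log t$.

Write $z_\theta=he_t+w$ with $w\perp e_t$. Since $|h|\le\sqrt2$ and $|S_t|^2\le Ct\log\log t$,
$$g_t(z_\theta)\le\sqrt2\,|\langle S_t,e_t\rangle|+|S_t||w|-ct|w|^2\le\sqrt2\,|\langle S_t,e_t\rangle|+C\log\log t.$$
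So $|\langle S_t,e_t\rangle|\ge c\log t$. On the other hand, (A.3) gives
$$|\langle S_t,e_t\rangle|\le\|\hat z_t\|_t\|e_t\|_t\le C\sqrt{\kappa_t\log t}.$$
This proves the claim. By (A.3) again, $|\hat z_t|\le C$.

*Step 4. For each $\eta>0$,*
$$\mu_t\{|z_\theta|\ge\eta,\ |z_\theta-\hat z_t|\ge\eta\}\to0.\tag{A.6}$$

We average the likelihood over a thin neighborhood of the line through each $z_\theta$. For $j\ge1$, put
$$\Lambda=z_\theta z_\theta^\top+j2^{-j}I,\qquad M_t^j(\theta)=\int\exp g_t(z)\,\mathcal N(0,\Lambda)(dz).$$
The integral $\int M_t^j\,d\mu_0$ is a nonnegative supermartingale with initial value at most one. By Ville's inequality and the Borel-Cantelli lemma,
$$\sup_t\int M_t^j\,d\mu_0\le j^2\quad\text{for all large }j.\tag{A.7}$$
Gaussian integration gives
$$M_t^j(\theta)=\det(I+\Lambda A_t)^{-1/2}\exp\max_z\bigl(g_t(z)-\tfrac12z^\top\Lambda^{-1}z\bigr).$$

Let $2^j\le t<2^{j+1}$, and suppose $z_\theta\in E_t$ and $|z_\theta|\ge\eta$. Then
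$$\operatorname{tr}(\Lambda A_t)=\|z_\theta\|_t^2+j2^{-j}\operatorname{tr}A_t\le C\log t,$$
so the determinant is at most $(C\log t)^n$.

Both $z_\theta$ and $\hat z_t$ are bounded and lie within $C\delta_t$ of $\mathbb Re_t$. Since $|z_\theta|\ge\eta$, we can write $\hat z_t=hz_\theta+w$ with $|h|\le C$ and $|w|\le C\delta_t$. As $z_\theta^\top\Lambda^{-1}z_\theta\le1$,
$$\hat z_t^\top\Lambda^{-1}\hat z_t\le2h^2+\frac{2|w|^2}{j2^{-j}}\le C.$$
Evaluating the maximand at $\hat z_t$ yields $\exp g_t(\hat z_t)\le t^{o(1)}M_t^j(\theta)$.

If also $|z_\theta-\hat z_t|\ge\eta$, then Step 3 gives
$$g_t(z_\theta)=g_t(\hat z_t)-\tfrac12\|z_\theta-\hat z_t\|_t^2\le g_t(\hat z_t)-c\eta^2\log t.$$
By (A.5) and (A.7), the integral of $L_t$ against $\mu_0$ over the set in (A.6) is at most $1/t+j^2t^{-c\eta^2+o(1)}$, which tends to zero. The normalizing constant is bounded below by (A.2), so (A.6) follows.

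*Step 5. Conclusion.*

For $0<\eta'\le\eta$, (A.6) and weak convergence give
$$\limsup_t\mu_t\{|z_\theta-\hat z_t|\ge\eta\}\le\mu_\infty\{|z_\theta|\le\eta'\}.$$
The right side tends to zero with $\eta'$, by Step 1. So the law of $Q_\theta$ under $\mu_\infty$ is a point mass, at some $Q_\infty$.

The nonnegative martingale $\int L_t\,d\mu_0$ is almost surely bounded, so $\nu_t=L_t\nu\le C\mu_t$. Hence $\nu_t$ also concentrates on $Q_\infty$, and $Q_\infty=b_\infty\in\{Q_\theta:\theta\in B\}$. Since $\nu_t$ has mean $\nu$, the law of $Q_\infty$ under $\mathbb F$ is as claimed.

**Part (2).** Let $v$ be a unit vector spanning $V$. Put $x_s=\langle X_s,v\rangle$ and $W_t=\sum_{s\le t}x_s^2$.

If $W_\infty<\infty$, then $\sum x_s$ converges. By (A.1), $R_t$ is bounded above and away from zero, uniformly in $t$ and $\theta$. So $\mu_t\ge c\mu_0$.

If $W_\infty=\infty$, then $\sum_{s\le t}x_s=o(W_t)$. By (A.1), $\log R_t\le-c\epsilon^2W_t$ outside $U_\epsilon(P_*)$, and $\log R_t\ge-C\delta^2W_t$ on $U_\delta(P_*)$. Taking $\delta$ small shows that $\mu_t(U_\epsilon(P_*))\to1$. The posterior probability is positive at every finite date, so its infimum is positive. ∎

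### A.4 Proof of Corollary 2

Choose a ball $B\subseteq\Theta$ such that $H_B$ lies within $\rho$ of $Q_\tau$. Divide time into rounds. Round $k$ has $\lceil\log^2(k+1)\rceil$ periods with an uninformative experiment, followed by one reporting period.

Let $p_k$ be the empirical distribution of the outcomes in all uninformative periods so far. There are at least $ck\log^2k$ of them, so $\sum_k\mathbb E|p_k-P_*|^2<\infty$. Almost surely, therefore, $\sum_k|p_k-P_*|^2<\infty$. By the law of the iterated logarithm, also $|p_k-P_*|\le k^{-1/4}$ eventually.

If $\operatorname{dist}(p_k,H_B)\le k^{-1/4}$, the designer discloses the outcome of the reporting period and restarts construction (4.1). Otherwise he asks its next question, with reference distribution $p_k$.

Condition on the outcomes in all uninformative periods. This fixes $(p_k)$ and the disclosure dates, and leaves the other outcomes independent with law $P_*$. If $P_*\in H_B$, the designer eventually discloses in every round, and Lemma A.1(b) shows that the agent becomes convinced of $P_*$. If $P_*\notin H_B$, he discloses finitely often. The posterior after the last disclosure satisfies Assumption 1, so Appendix A.3 applies from that date. In both cases, she becomes convinced of a point of $H_B$. ∎

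### A.5 Proof of Theorem 3

Part (1) follows from the two bounds in Lemma A.1(a).

For part (2), analyticity and the hypothesis imply $\dim(T_\theta+\mathbb Rz_\theta)=r+1$ almost everywhere. So $N\ge2$, and $\theta\mapsto z_\theta/|z_\theta|$ has rank $r$ almost everywhere.

Let $\Sigma$ be the compact set of limits of $z_\theta/|z_\theta|$ as $z_\theta\to0$ with $\theta\in\Theta$. The set
$$\mathcal S=\{(z_\theta,\,z_\theta/|z_\theta|):\theta\in\Theta,\ z_\theta\ne0\}$$
is globally subanalytic, of dimension at most $r$, and $\{0\}\times\Sigma\subseteq\overline{\mathcal S}\setminus\mathcal S$. The frontier of a nonempty globally subanalytic set has smaller dimension than the set (van den Dries, 1998, Chapter 4). Thus $\dim\Sigma<r$. By Lemma A.3(a), $\pm z_\tau/|z_\tau|\notin\Sigma$ for almost every $\tau$.

Let $B$ be a small ball around such an interior $\tau$. Then $P_*\notin H_B$, and for small $\epsilon$,
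$$\operatorname{dist}(z_\theta,\mathbb Rz_\sigma)\ge c|z_\theta|\quad\text{for all }\sigma\in B,\ \theta\in U_\epsilon(P_*).$$
In Appendix A.3, $e$ is parallel to $z_\sigma$ for some $\sigma\in B$. Since $A_t/t\to\Pi_\infty/16n$, we obtain $\|z_\theta\|_t^2\ge ct|z_\theta|^2$ on $U_\epsilon(P_*)$.

Under the tracking design $L_t=R_t$, so (A.4) gives
$$\log R_t(\theta)\le C\log\log t-ct|z_\theta|^2\quad\text{on }U_\epsilon(P_*).$$
Splitting the integral at $|z_\theta|^2=(\log t)^2/t$ and using (2.1) yields $Z_t(U_\epsilon(P_*))\le t^{-\lambda_*+o(1)}$. By (A.2), $Z_t(\Theta)\ge c$. Together with part (1), this proves part (2).

For part (3), take $\gamma=\lambda_*-\alpha/2$, with $\alpha$ from Lemma A.2. That lemma and (2.1) imply $\gamma\ge0$. If $G$ vanishes on $V$, the posterior never moves. Otherwise $|Gz|\ge c|\langle\psi,z\rangle|$ on $V$ for some unit vector $\psi\in V$. Lemmas A.2 and A.1(b) then give $Z_t(\Theta)\le t^{-\alpha/2+o(1)}$. Combine this with Lemma A.1(a). ∎

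### A.6 Proof of Proposition 1

Let $J_k(\tau)=\operatorname{span}(Q'_\tau,\dots,Q^{(k)}_\tau)$. Linearly independent analytic functions have a Wronskian that is not identically zero, so $J_N(\tau)=V$ for almost every $\tau$. For almost every pair, also $z_\tau\notin J_{N-1}(\tau)$.

**Lower bound.** If $G$ convinces the agent of $Q_\tau$, then $Gz_\tau=0$ and $G$ does not vanish on $V=J_{N-1}(\tau)+\mathbb Rz_\tau$. So $Gz_\theta$ vanishes to order at most $N-1$ at $\tau$. The posterior concentrates near $\tau$, so Lemma A.1(b) gives
$$Z_t(\Theta)\le t^{-1/(2N-2)+o(1)}.$$
Since $Q$ is Lipschitz, $Z_t(U_\epsilon(P_*))\ge t^{-1/2+o(1)}$. The ratio gives the bound.

**Attainment.** Take $L=J_{N-2}(\tau)+\mathbb Rz_\tau$ and $F(\theta)=G_Lz_\theta$. Then $F$ vanishes to order exactly $N-1$ at $\tau$. By Lemma A.1(b), it suffices to show that $\theta_*$ is a simple zero and that every zero in $\Theta\setminus\{\tau\}$ has order at most $N-2$.

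Let $\bar Q(\theta)$ be the image of $Q_\theta-Q_\tau$ in the plane $V/J_{N-2}(\tau)$. The map $[\bar Q]$ into the projective line is analytic and nowhere locally constant. By Lemma A.3(a), for almost every $\theta_*$, all zeros of $F$ with $\bar Q\ne0$ are simple. These include $\theta_*$.

The map $\bar Q$ has finitely many zeros in $\Theta$. For almost every $\theta_*$, its first nonzero derivative at each of them is not parallel to $\bar Q(\theta_*)$. At these points $F$ and $\bar Q$ therefore vanish to the same order.

It remains to show that, for almost every $\tau$, no $\sigma\ne\tau$ in $\Theta$ is a zero of $\bar Q$ of order at least $N-1$. Otherwise, Lemma A.3(b) gives a smooth function $\sigma(\tau)$ on an interval such that
$$J_{N-2}(\sigma(\tau))\subseteq J_{N-2}(\tau),\qquad Q_{\sigma(\tau)}=Q_\tau+\sum_{j=1}^ka_j(\tau)Q_\tau^{(j)},$$
where $1\le k\le N-2$, the $a_j$ are smooth, and $a_k$ does not vanish. Differentiate the identity $N-1-k$ times. The left side lies in $J_{N-2}(\sigma(\tau))$, and hence in $J_{N-2}(\tau)$. Modulo $J_{N-2}(\tau)$, the right side equals $a_kQ_\tau^{(N-1)}\ne0$. This is a contradiction. ∎
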